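# Lower bounds on the certified gain of a network of Lipschitz neural closed-loop maps with a fixed interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the certified gain of a distributed neural controller can be reduced when its local operators are trained but their interconnection matrix is not. We consider the dissipativity certificate of Saccani, Massai, Furieri and Ferrari-Trecate, with incrementally bounded local operators, one communication hop per sample, and local disturbance injection and control readout. The controller must reproduce, up to a fixed relative mean-square error, an arbitrary neighbor-to-neighbor linear map of gain at most one. On a $d$-regular graph with $N$ nodes, the Gershgorin-based parametrization does so in one step with certified gain $2\sqrt d$, while an interconnection tailored to the map achieves $1$. We prove a worst-case lower bound for every fixed interconnection, and match it up to absolute constants in two one-step settings. First, for each $d\ge3$ and large even $N$, there are graphs on which no interconnection with at most $\exp(N/(7d^2))$ channels improves the order $\sqrt d$. Second, on the complete graph, the best gain with $q$ channels has order $\sqrt N/(\ln q)^{1/4}$ for $N^{12}\le q\le\exp(N^2)$. The main tool is a norm bound for block matrices with random signs.

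## I. Introduction

Neural controllers can improve the performance of a stable nonlinear system without destabilizing it. In internal model control form, the designer trains a stable operator from reconstructed disturbances to control inputs [2], for instance a Recurrent Equilibrium Network (REN) [3]. Any finite gain $\gamma_R$ of this operator gives nominal stability. However, the model mismatch that the loop is guaranteed to tolerate is proportional to $1/\gamma_R$ [2, Thm. 3].

For distributed systems, Saccani et al. [1] place one REN at each node and couple the RENs through a prescribed sparse matrix $M_{vz}$. A Linear Matrix Inequality (LMI) from dissipativity theory [4] certifies $\gamma_R$. Extending [5], they enforce the LMI by an explicit formula based on Gershgorin's theorem, and they ask for less conservative methods [1, Rem. 6].

Recently, a parametrization based on the norm of $M_{vz}$ was proposed for this purpose [6]. It uses network-wide information, and certificates with limited information do have an irreducible conservatism [7]. Nevertheless, a sharper certificate helps only if the prescribed $M_{vz}$ suits the controller that training is looking for. One may hope that a sufficiently rich matrix suits all controllers at once. To our knowledge, the size of such a matrix has not been studied.

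A related question arises in quantum computing, where a fixed device must be programmed for many tasks. Lower bounds there use a random task and matrix concentration [9], [10], a strategy that we borrow. General matrix concentration is too weak to give the correct orders in our setting.

*Contributions.* We work with incrementally bounded local operators, one hop per sample, and local injection and readout. We measure the certified gain needed in the worst case over neighbor-to-neighbor linear maps of gain at most one.

First, we prove a lower bound on every regular graph for maps that must be reproduced in one step. It extends to $k$ steps if there is no cycle of length at most $k+1$. The bound allows all LMI-feasible multipliers, arbitrary local state dimensions, and a task-dependent choice of $M_{vz}$ from a library.

Second, we give matching constructions on two families. On suitable sparse graphs of degree $d$, the optimal order is $\sqrt d/k$ for $k\le\sqrt d$, even with exponentially many channels. For $k=1$, the formula of [1] already attains this order. On the complete graph, the one-step improvement obtainable from $q$ channels has order $(\ln q)^{1/4}$ for $N^{12}\le q\le\exp(N^2)$. These results concern orders of growth, and the constants are not optimized.

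## Notation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and $d$-regular, with $N$ nodes and $d\ge1$. The set $\vec{\mathcal E}$ contains the $Nd$ ordered pairs of adjacent nodes. The part of a vector $v$ held by node $i$ is $v^{[i]}$, and $L_{ij}$ is the corresponding block of a matrix $L$.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A contraction is a matrix with $\|L\|\le1$. The norm $\|A\|_{\infty\to1}$ is the maximum of $y^\top Ax$ over sign vectors $x,y$. Standard basis vectors are denoted by $e_a$.

## II. Preliminaries

### A. Networks of certified sub-operators

Each node has a scalar reconstructed disturbance $\widehat w^{[i]}$, a scalar control $u^{[i]}$, and a causal sub-operator $\mathbf z^{[i]}=\mathcal R^{[i]}(\mathbf v^{[i]})$ with any finite numbers of inputs and outputs. The network is

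$$
v_t=M_{vz}z_{t-1}+M_{vw}\widehat w_t,\qquad u_t=M_{uz}z_t,\qquad z_{-1}=0. \tag{1}
$$

We call $M_{vz}$, with its partition into nodes, the *wiring*. Its number of *channels* is the dimension of $v$. The delay in (1) expresses one hop per sample. An undelayed interconnection of strictly causal sub-operators started at rest, as considered in [6], takes this form after shifting $z$ and $u$ by one step.

**Assumption 1.**

(a) The block $(M_{vz})_{ij}$ vanishes unless $i=j$ or $(i,j)\in\vec{\mathcal E}$. The matrices $M_{vw}$ and $M_{uz}$ are block diagonal.

(b) Each $\mathcal R^{[i]}$ has incremental $\mathcal L_2$ gain at most $\gamma^{[i]}>0$, that is, it is $\gamma^{[i]}$-Lipschitz on every finite horizon.

The gain-bounded RENs of [3] satisfy (b). Nonsmooth and time-varying sub-operators are allowed. All networks below satisfy Assumption 1.

A network is *certified at* $\gamma_R$ if there are multipliers $\alpha^{[i]}\ge0$ such that

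$$
\sum_{i\in\mathcal V}\alpha^{[i]}\Big((\gamma^{[i]})^2|v^{[i]}|^2-|z^{[i]}|^2\Big)\le\gamma_R^2|w|^2-|M_{uz}z|^2 \tag{2}
$$

for all $z,w$, with $v=M_{vz}z+M_{vw}w$. This is the LMI of [1, Prop. 1], written as a quadratic form.

Most of our constructions are *unit networks*, defined as follows. Each node has one input that receives only $\widehat w^{[i]}$, and one output, the readout, that $M_{vz}$ does not use. The wiring is a contraction, all $\gamma^{[i]}=1$, and $u^{[i]}$ equals $\gamma_R$ times the readout. Such a network satisfies (2) with $\alpha^{[i]}=\gamma_R^2$. It also satisfies [1, Assumption 2].

### B. Problem formulation

A *task* is a contraction $K\in\mathbb R^{N\times N}$ supported on $\vec{\mathcal E}$. A network *solves $K$ in $k$ steps* if, for $\widehat{\mathbf w}=(w,0,0,\dots)$ with $w$ standard Gaussian,

$$
\mathbb E\,|u_k-Kw|^2\le\tfrac1{16}\|K\|_F^2. \tag{3}
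$$

For comparison, the zero controller has error $\|K\|_F^2$.

A *library* is a finite list of wirings. Its *size* is their total number of channels. We define $\Gamma_k(\mathcal G,q)$ as the infimum of the $\gamma_R$ for which the following can be done.

1. A library of size at most $q$ is chosen, knowing $\mathcal G$ and $k$.
2. For every task $K$, a network with a wiring from the library solves $K$ in $k$ steps and is certified at $\gamma_R$.

In the second stage, the sub-operators, their gains, the multipliers, $M_{vw}$ and $M_{uz}$ may all depend on $K$.

**Remark 1.** The training algorithm of [1] does not update $M_{vz}$, so it corresponds to a library with one element. Since the second stage allows every solution of (2), a lower bound on $\Gamma_k$ applies to every free parametrization of this LMI, local or global.

## III. Main result: Limits of a fixed interconnection

We first compare a wiring tailored to the task with a fixed wiring under the Gershgorin formula. We then bound all fixed wirings from below, and show that the bound is attained on two families of graphs.

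### A. Two baseline designs

**Proposition 1.** For every task $K$, the operator $u_t=K\widehat w_{t-1}$ is realized

(a) with $\gamma_R=1$, by a wiring that depends on $K$ and has $2N$ channels;

(b) with $\gamma_R=2\sqrt d$, by a wiring that is independent of $K$ and has $N(d+1)$ channels, using the local gains of [1, Thm. 1].

*Proof.* For (a), take a unit network with one message input and one message output per node, and join them by $K$. Each node sends its disturbance and reads out the message it receives.

For (b), give each node a disturbance input, a readout of weight $1/\gamma_R$, and a separate link of weight $1/\gamma_R^2$ to each neighbor. In [1, Thm. 1], the squared readout weight is then $h^{[i]}=1/\gamma_R^2$. With the free parameter $b^{[i]}=0$, that theorem gives $\alpha^{[i]}=2/\gamma_R^2$ and the common local gain $\gamma=\gamma_R^2/\sqrt2$.

Let node $j$ send $\gamma K_{ij}\widehat w^{[j]}$ to each neighbor $i$, and read out $\gamma/\sqrt d$ times the sum of its incoming messages. This sub-operator has gain at most $\gamma$, because $|Ke_j|\le1$. The network output is

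$$
u_t=\frac{\gamma^2}{\gamma_R^3\sqrt d}K\widehat w_{t-1}=K\widehat w_{t-1}.\qquad\blacksquare
$$

The factor $\sqrt d$ is familiar from Schur multipliers on sparse patterns [8]. It is natural for separate links, whose certificate cannot see the signs of the $K_{ij}$. A general wiring mixes the links and can exploit cancellations, as in (a). The question is how many sign patterns one wiring can exploit.

### B. Lower bound for all fixed wirings

The answer depends on the small subgraphs of $\mathcal G$. For $p\ge1$, define

$$
\delta_{\mathcal G}(p)=\text{the largest average degree of a subgraph of }\mathcal G\text{ with at most }p\text{ edges}.
$$

An average degree is smaller than the number of nodes, so

$$
1\le\delta_{\mathcal G}(p)\le\sqrt{2p}. \tag{4}
$$

Let $S\in\mathbb R^{N\times N}$ have independent uniform signs on $\vec{\mathcal E}$ and zeros elsewhere. For a block matrix $L$, let $S\circ L$ have the blocks $S_{ij}L_{ij}$.

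**Proposition 2.** Let $L$ have at most $q$ scalar rows, where $q\ge2$. If every block row and block column of $L$ is a contraction, then

$$
\mathbb E\|S\circ L\|\le12\sqrt{\delta_{\mathcal G}(\lceil\ln q\rceil)}.
$$

**Remark 2.** For scalar blocks, (4) recovers Seginer's $(\ln N)^{1/4}$ bound [11], and much finer estimates are known [12], [13]. Those results concern independent entries, whereas here a whole block shares one sign. The noncommutative Khintchine inequality does cover blocks, but gives $\sqrt{\ln q}$ on every graph.

We can now state the main result.

**Theorem 1.** Let $k\ge1$ and $q\ge2$. Suppose that the $d$-regular graph $\mathcal G$ has no cycle of length at most $k+1$, which is automatic for $k=1$. Then, for networks (1) under Assumption 1,

$$
\Gamma_k(\mathcal G,q)\ge\frac{c_0}{k}\sqrt{\frac{d}{\delta_{\mathcal G}(\lceil\ln q\rceil)}},\qquad c_0=\frac1{15000}. \tag{5}
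$$

The proofs are in the Appendix. For Theorem 1, we choose a task close to a multiple of $S$, and bound the correlation of the controller with $S$ by Proposition 2. The difficulty is that the multipliers rescale the wiring in a way that depends on $S$. We remove this dependence by comparing them with the multipliers selected for a second random task.

### C. Matching constructions

On locally sparse graphs, the density in (5) stays bounded until $q$ is exponential in $N$.

**Theorem 2.** Fix integers $d\ge3$ and $1\le k\le\sqrt d$. For every sufficiently large even $N$, there is a $d$-regular graph $\mathcal G$ on $N$ nodes such that

$$
\Gamma_k(\mathcal G,q)\ge\frac{c_0}{2}\,\frac{\sqrt d}{k}\qquad\text{for }2\le q\le\exp\!\Big(\frac N{7d^2}\Big).
$$

Conversely, on every $d$-regular graph, a single wiring gives $\Gamma_k(\mathcal G,q)\le2\sqrt d/k$ for $q\ge N(1+k(d+1))$.

For $k=1$, Proposition 1(b) is therefore optimal on these graphs up to an absolute constant. Solving the LMI exactly and adding exponentially many channels does not change the order. Allowing more communication steps does.

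On the complete graph, additional channels help, but slowly.

**Theorem 3.** Let $\mathcal G$ be the complete graph on $N\ge3$ nodes, and let $N^{12}\le q\le\exp(N^2)$. Then

$$
\frac{c_0}{2}\,\frac{\sqrt N}{(\ln q)^{1/4}}\le\Gamma_1(\mathcal G,q)\le142\,\frac{\sqrt N}{(\ln q)^{1/4}}.
$$

The lower bound holds for all $q\ge2$. The upper bound uses a single wiring and static linear sub-operators, and it realizes every task exactly.

**Remark 3.** These are worst-case statements. For a particular wiring and task, the exact LMI can be much better than the Gershgorin formula. The results also place no restriction on nominal stability, for which $\gamma_R$ may be arbitrarily large. With the present constants, they say nothing about networks of small degree.

**Remark 4.** The timing in (1) is essential. On the complete graph, two steps suffice to send all disturbances to one node and return $Kw$, with $\gamma_R=1$. Our lower bound does not cover algebraic loops, the non-local matrices $M_{vw}$ and $M_{uz}$ allowed in [6], or sub-operators whose gain bound is only non-incremental.

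## IV. Example

Consider $N$ agents with the stable dynamics $x_t^{[i]}=u_{t-1}^{[i]}+w_t^{[i]}$. Let $w_0=x_0$ be standard Gaussian and $w_t=0$ afterwards. Each agent must move to a weighted combination of the initial positions of its neighbors, as expressed by the loss

$$
J=\mathbb E\,|x_2-Kx_0|^2 .
$$

With an exact internal model, $\widehat{\mathbf w}=\mathbf w$, so $J$ is the error in (3) for $k=1$. A mismatch of gain $\gamma_\Delta$ is guaranteed to be tolerated if $\gamma_\Delta(\gamma_F+1)\gamma_R<1$, where $\gamma_F$ bounds the plant gain [2], [6].

The tailored wiring achieves $J=0$ with $\gamma_R=1$. Now take a graph from Theorem 2 and fix any wiring with at most $\exp(N/(7d^2))$ channels. For some $K$, every certified controller that reduces $J$ to one sixteenth of its uncontrolled value has $\gamma_R\ge c_0\sqrt d/2$. For a given $\gamma_F$, the guaranteed mismatch tolerance thus shrinks by a factor of order $\sqrt d$.

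The same bounds apply to a partly trainable wiring. If $B$ bits select a wiring with $q_0$ channels, the library has size at most $2^Bq_0$. On the complete graph, solving every task in one step at gain $\gamma_R$ then requires

$$
B\ln2+\ln q_0\ge(c_0/2)^4\,N^2/\gamma_R^4 .
$$

For bounded gain and polynomially many channels, the number of trainable bits in the wiring must be at least proportional to the number of links.

## V. Conclusions

For incrementally bounded sub-operators with one hop per sample and local injection and readout, a fixed interconnection limits the gain that the dissipativity LMI can certify. On suitable sparse graphs, the Gershgorin parametrization has the optimal worst-case order for one-step tasks, unless the number of channels is exponential in $N$. Within this model, improving that order requires training the interconnection or allowing more communication steps. Sharp constants, matching bounds on other graphs, and trainable matrix-valued supply rates remain open.

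## Appendix

We use Grothendieck's factorization in the following form [18]. Every real matrix $A$ can be written as

$$
A=DBD',\qquad\|B\|\le1,\qquad\operatorname{tr}D^2=\operatorname{tr}D'^2\le2\|A\|_{\infty\to1}, \tag{6}
$$

with $D,D'$ diagonal and nonnegative.

### A. Proof of Proposition 2

Set $p=\lceil\ln q\rceil$, $\delta=\delta_{\mathcal G}(p)$ and $\tau=\lfloor2\delta\rfloor+1\le3\delta$. We track the signs in the Fourier basis, as in the recording method of [14]. This requires a way to split small sets of pairs that is stable under adding one pair.

*Step 1: light and heavy pairs.* Let $F\subseteq\vec{\mathcal E}$ with $|F|\le p$. Put $J_0=\mathcal V$ and, for $t\ge1$,

$$
\begin{aligned}
I_t(F)&=\{i:\text{ at least }\tau\text{ pairs }(i,j)\in F\text{ have }j\in J_{t-1}(F)\},\\
J_t(F)&=\{j:\ j\text{ has at least }\tau\text{ neighbors in }\mathcal G\text{ that lie in }I_t(F)\}.
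\end{aligned}
$$

Both sequences decrease, by induction. We claim that their limits $I,J$ are empty.

Suppose that $h=|I|\ge1$, so that $\tau h\le|F|\le p$. If $|J|\le h$, select for each $i\in I$ exactly $\tau$ pairs of $F$ ending in $J$. Otherwise, select $h$ nodes of $J$, and for each of them $\tau$ neighbors in $I$. Either choice gives $\tau h$ ordered pairs on at most $2h$ nodes. They form a subgraph with between $\tau h/2$ and $p$ edges. Its average degree is at least $\tau/2>\delta$, a contradiction. Hence $I=\emptyset$, and so $J=\emptyset$.

Let $t(i)$ be the least $t\ge0$ such that at most $\tau$ pairs $(i,j)\in F$ have $j\in J_t(F)$. Call $(i,j)\in F$ *light* if $j\in J_{t(i)}(F)$, and *heavy* otherwise. The following properties hold.

- **(P1)** For fixed $F$ and $i$, at most $\tau$ pairs $(i,j)$ are light in $F$.
- **(P2)** For fixed $F'$ with $|F'|<p$ and fixed $j$, at most $\tau$ pairs $(i,j)\notin F'$ are heavy in $F'\cup\{(i,j)\}$.

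Property (P1) is immediate. For (P2), let $(i,j)$ be heavy in $F=F'\cup\{(i,j)\}$, and put $t=t(i)\ge1$. For every $s<t$, node $i$ has at least $\tau+1$ pairs of $F$ ending in $J_s(F)$, and deleting $(i,j)$ leaves at least $\tau$. Induction on $s$ therefore gives

$$
i\in I_s(F')=I_s(F),\qquad J_s(F')=J_s(F),\qquad1\le s\le t.
$$

In particular, $j\notin J_t(F')$. Let $s^*$ be the first index with $j\notin J_{s^*}(F')$. It depends only on $F'$ and $j$, and $1\le s^*\le t$. Thus $i$ is one of the fewer than $\tau$ neighbors of $j$ in $I_{s^*}(F')$, which proves (P2).

*Step 2: multiplication by $X=S\circ L$.* Write a vector-valued polynomial of degree at most $p$ as

$$
\psi(S)=\sum_{|F|\le p}\psi_F\prod_{(i,j)\in F}S_{ij},\qquad\|\psi\|_2^2:=\mathbb E|\psi|^2=\sum_F|\psi_F|^2 .
$$

Define the operator $\mathcal A_L$ by

$$
(\mathcal A_L\psi)_F^{[i]}=\sum_{j:(i,j)\in F}L_{ij}\psi^{[j]}_{F\setminus\{(i,j)\}},\qquad|F|\le p,
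$$

and split this sum into light and heavy pairs. By (P1), Cauchy–Schwarz and the bound on block columns, the light part has squared norm at most

$$
\tau\sum_{F'}\sum_j\sum_i|L_{ij}\psi_{F'}^{[j]}|^2\le\tau\|\psi\|_2^2 .
$$

By the bound on block rows and (P2), the heavy part has squared norm at most

$$
\sum_F\ \sum_{(i,j)\text{ heavy in }F}|\psi^{[j]}_{F\setminus\{(i,j)\}}|^2\le\tau\|\psi\|_2^2 .
$$

Hence $\|\mathcal A_L\|\le2\sqrt\tau$.

Multiplying a monomial by $S_{ij}$ either adds or removes the pair $(i,j)$. For $\psi$ of degree at most $p-1$, the additions in $X\psi$ give $\mathcal A_L\psi$. The removals are given by the adjoint of the analogous operator for $L^\top$, with all pairs reversed. Therefore $\|X\psi\|_2\le4\sqrt\tau\|\psi\|_2$. The same bound holds for $X^\top$.

*Step 3: moments.* Apply this estimate $p$ times to each constant vector $e_a$, alternating $X^\top$ and $X$. Summing over $a$ yields

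$$
\mathbb E\|X\|^{2p}\le\mathbb E\operatorname{tr}(XX^\top)^p\le q(4\sqrt\tau)^{2p}.
$$

Since $q^{1/(2p)}\le\sqrt e$, we obtain $\mathbb E\|X\|\le4\sqrt{3e\delta}\le12\sqrt\delta$. $\blacksquare$

### B. Proof of Theorem 1

*Step 1: normalization.* Consider a network certified at $\gamma_R$. If $\alpha^{[i]}>0$, put

$$
c_i=\gamma^{[i]}\sqrt{\alpha^{[i]}},\quad\beta_i=1/\sqrt{\alpha^{[i]}},\quad\tilde v^{[i]}=c_iv^{[i]},\quad\tilde z^{[i]}=z^{[i]}/\beta_i .
$$

If $\alpha^{[i]}=0$, evaluate (2) at $w=0$ and $z$ supported on node $i$. This shows that $z^{[i]}$ affects neither $u$ nor any node with a positive multiplier. For such a node, set $c_i=\beta_i=0$ and $\tilde v^{[i]}=\tilde z^{[i]}=0$.

In the new variables, the sub-operators are $1$-Lipschitz and the wiring has blocks

$$
L_{ij}=\omega_{ij}(M_{vz})_{ij},\qquad\omega_{ij}=c_i\beta_j .
$$

Taking $w=0$ in (2) shows that $L$ and the normalized $M_{uz}$ are contractions. Taking $z=0$ shows that the normalized $M_{vw}$ has norm at most $\gamma_R$.

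*Step 2: sensitivity across an edge.* Assume for now that the sub-operators are smooth. Fix $w$ and linearize on the horizon $[0,k]$, so that the sub-operators become causal linear contractions. If a vector $\zeta$ is added to $\tilde v_t$, the linearized response satisfies, for $t'\ge t$,

$$
\sum_{s=t}^{t'}|\tilde z_s|^2\le\sum_{s=t}^{t'}|\tilde v_s|^2\le|\zeta|^2+\sum_{s=t}^{t'-1}|\tilde z_s|^2 .
$$

Thus $|\tilde z_{t'}|\le|\zeta|$. Let $f_{t,j}=\partial\tilde z_{t-1}/\partial w^{[j]}$, and let $y_{t,i}$ be the gradient of $u_k^{[i]}$ with respect to a vector added to $\tilde v_t$. It follows that

$$
|f_{t,j}|\le\gamma_R,\qquad|y_{t,i}|\le1,\qquad1\le t\le k. \tag{7}
$$

Let $(i,j)\in\vec{\mathcal E}$. The chain rule expands $\partial u_k^{[i]}/\partial w^{[j]}$ into products that use blocks of $L$ at distinct times in $\{1,\dots,k\}$. Each product traces a walk from $j$ to $i$ with at most $k$ edges.

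Those edges together with $\{i,j\}$ form a tree, because $\mathcal G$ has no cycle of length at most $k+1$. The walk therefore crosses from $j$ to $i$ exactly once more than it crosses back. Multiplying each product by this difference, and grouping by the time of crossing, gives

$$
\frac{\partial u_k^{[i]}}{\partial w^{[j]}}=\sum_{t=1}^k\Big(y_{t,i}^{[i]\top}L_{ij}f_{t,j}^{[j]}-y_{t,i}^{[j]\top}L_{ji}f_{t,j}^{[i]}\Big). \tag{8}
$$

*Step 3: changing the multipliers.* Let primes refer to a second certified network with the same wiring. Define

$$
g_{ij}=\frac{2\omega_{ij}'^2}{\omega_{ij}^2+\omega_{ij}'^2}\in[0,2],
$$

with $g_{ij}=1$ if the denominator vanishes. Exchanging the two networks replaces $g_{ij}$ by $2-g_{ij}$. Put $\widehat K=\mathbb E[u_kw^\top]$ for the first network. We claim that, for every sign pattern $S$,

$$
\sum_{(i,j)\in\vec{\mathcal E}}g_{ij}S_{ij}\widehat K_{ij}\le kN\gamma_R\big(\|S\circ L'\|+2\big). \tag{9}
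$$

We have $g_{ij}L_{ij}=\kappa_{ij}L'_{ij}$, where

$$
\kappa_{ij}=\operatorname{sech}\!\big(\ln(c_i/c_i')+\ln(\beta_j/\beta_j')\big)
$$

if $\omega_{ij}\omega'_{ij}>0$, and $\kappa_{ij}=0$ otherwise. The function $\operatorname{sech}$ is the characteristic function of a random variable $\Omega$ with density $\frac12\operatorname{sech}(\pi x/2)$. Hence $\kappa_{ij}=\mathbb E_\Omega[\theta_i\vartheta_j]$, with

$$
\theta_i=e^{\mathrm i\Omega\ln(c_i/c_i')},\qquad\vartheta_j=e^{\mathrm i\Omega\ln(\beta_j/\beta_j')},
$$

where a factor is set to zero when its logarithm is undefined.

Multiply (8) by $g_{ij}S_{ij}$ and sum over $\vec{\mathcal E}$. For each $t$, the first terms contribute

$$
\mathbb E_\Omega\Big[\operatorname{col}_i(\theta_iy_{t,i}^{[i]})^\top(S\circ L')\operatorname{col}_j(\vartheta_jf_{t,j}^{[j]})\Big],
$$

which is at most $N\gamma_R\|S\circ L'\|$ by (7). The second terms contribute at most

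$$
2\sum_{i,j}|y_{t,i}^{[j]}|\,|f_{t,j}^{[i]}|\le2\Big(\sum_i|y_{t,i}|^2\Big)^{1/2}\Big(\sum_j|f_{t,j}|^2\Big)^{1/2}\le2N\gamma_R .
$$

Gaussian integration by parts gives $\widehat K=\mathbb E[\partial u_k/\partial w]$. This proves (9) for smooth sub-operators.

In general, convolve each sub-operator on $[0,k]$ with a smooth probability density of small support. This preserves causality and the Lipschitz constant. As the support shrinks, the finite recursion (1) gives uniform convergence of $u_k$ in $w$, so (9) passes to the limit.

*Step 4: a random task.* For fixed sign vectors $x,y$, the quantity $y^\top Sx$ is a sum of $Nd$ independent signs. Hoeffding's inequality and a union bound give

$$
\Pr\big(\|S\|_{\infty\to1}>3N\sqrt d\big)\le(4e^{-9/2})^N<0.01 .
$$

On this event, set $S^\circ=0$. Otherwise, factor $S$ as in (6). Obtain $S^\circ$ by zeroing the rows with $D_{ii}^2>300\sqrt d$ and the columns with $D_{jj}'^2>300\sqrt d$. At most $N/50$ rows and $N/50$ columns are affected. Therefore

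$$
\|S^\circ\|\le300\sqrt d,\qquad\mathbb E\|S-S^\circ\|_F^2\le(0.04+0.01)Nd\le Nd/16,
$$

and $K_S=S^\circ/(300\sqrt d)$ is a task.

Suppose that a library of size at most $q$ solves every $K_S$ in $k$ steps at gain $\gamma_R$. For each $S$, select such a network and its multipliers, and let $\ell(S)$ be the index of its wiring. The coordinates of $w$ are orthonormal random variables, so Bessel's inequality and (3) give $\|\widehat K-K_S\|_F\le\|K_S\|_F/4$. Thus $Z=300\sqrt d\,\widehat K-S$ satisfies

$$
\big(\mathbb E\|Z\|_F^2\big)^{1/2}\le\tfrac12\sqrt{Nd}. \tag{10}
$$

*Step 5: averaging.* For each index $\ell$ that is used, draw $S^\ell$ from the law of $S$ conditioned on $\ell(S)=\ell$. Make these draws independently of $S$, and put $S'=S^{\ell(S)}$. Given their common index, $S$ and $S'$ are independent and identically distributed. The pair $(S,S')$ is therefore exchangeable.

Apply Step 3 to the networks selected for $S$ and $S'$. Exchangeability gives $\mathbb Eg_{ij}=1$, and hence $\mathbb Eg_{ij}^2\le2$. By (10) and Cauchy–Schwarz,

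$$
300\sqrt d\ \mathbb E\sum_{\vec{\mathcal E}}g_{ij}S_{ij}\widehat K_{ij}=Nd+\mathbb E\sum_{\vec{\mathcal E}}g_{ij}S_{ij}Z_{ij}\ge\Big(1-\frac1{\sqrt2}\Big)Nd. \tag{11}
$$

Let $L^*$ be the direct sum of the normalized wirings selected for the $S^\ell$, with coordinates grouped by node. It is a contraction with at most $q$ rows, and it is independent of $S$. Moreover, $\|S\circ L'\|\le\|S\circ L^*\|$. With $\delta=\delta_{\mathcal G}(\lceil\ln q\rceil)$, Proposition 2 and (9) give

$$
\mathbb E\sum_{\vec{\mathcal E}}g_{ij}S_{ij}\widehat K_{ij}\le14\,kN\gamma_R\sqrt\delta .
$$

Combining this with (11) proves (5), since $(1-1/\sqrt2)/4200>c_0$. $\blacksquare$

### C. Proof of Theorem 2

*Lower bound.* Draw a $d$-regular multigraph by pairing $Nd$ half-edges uniformly. For fixed $d$ and $k$, the probability that it is simple and has no cycle of length at most $k+1$ tends to a positive limit [19].

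For $s\le N/(12d^2)$, the probability that some $s$ nodes span at least $2s$ edges is at most

$$
\binom Ns\binom{\binom{sd}2}{2s}\Big(\frac2{Nd}\Big)^{2s}\le\Big(\frac{e^3d^2s}{4N}\Big)^s\le2^{-s}.
$$

The middle expression tends to zero for each fixed $s$. Its sum over $s$ therefore tends to zero, by dominated convergence. For large even $N$, some simple graph thus has neither a short cycle nor such a set.

A subgraph with at most $p$ edges and average degree above $4$ has fewer than $p/2$ nodes. Hence this graph has $\delta_{\mathcal G}(p)\le4$ for $p\le N/(6d^2)$. For large $N$, this range includes $p=\lceil\ln q\rceil$, and Theorem 1 gives the bound.

*Upper bound.* We implement the alternating reflections of quantum walks [15], [16] as a message exchange. Let first $k=2l+1$. Use one coordinate for each $(i,j)\in\vec{\mathcal E}$ and one spare coordinate for each node. Define

$$
Pe_j=\sum_{i:(i,j)\in\vec{\mathcal E}}K_{ij}e_{(i,j)}+\sqrt{1-|Ke_j|^2}\;e_{\mathrm{spare},j},\qquad Qe_i=\frac1{\sqrt d}\sum_{j:(i,j)\in\vec{\mathcal E}}e_{(i,j)} .
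$$

Then $P^\top P=Q^\top Q=I$ and $Q^\top P=K/\sqrt d$. The maps $P$ and $U_P=2PP^\top-I$ act node by node when coordinate $(i,j)$ is held by $j$. The maps $Q^\top$ and $U_Q=2QQ^\top-I$ do so when it is held by $i$.

Take $k$ copies of the coordinates, one for each stage of a pipeline. The wiring moves coordinate $(i,j)$ from $j$ to $i$ in odd stages and back in even stages, and leaves spare coordinates at their nodes. It does not depend on $K$. The sub-operators apply $P$ before the first stage, $U_Q$ and $U_P$ alternately between stages, and $(-1)^lQ^\top$ after the last stage. This is a unit network with $N(1+k(d+1))$ channels. With $\gamma_R=\sqrt d/k$, it realizes

$$
u_t=\widetilde K\widehat w_{t-k},\qquad\widetilde K=(-1)^l\frac{\sqrt d}k\,Q^\top(U_PU_Q)^lP .
$$

Let $x,y$ be right and left unit singular vectors of $K/\sqrt d$, with singular value $\sigma\le1/\sqrt d$. The plane spanned by $Px$ and $Qy$ is invariant under both reflections, and $U_PU_Q$ rotates it by $2\arccos\sigma$. Consequently,

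$$
\widetilde Kx=(-1)^l\frac{\sqrt d}k\cos(k\arccos\sigma)\,y=\frac{\sqrt d}k\sin(k\arcsin\sigma)\,y .
$$

Since $k\sigma\le1$, we have $k\arcsin\sigma\le\pi/2$, and so

$$
\tfrac56k\sigma\le\sin(k\sigma)\le\sin(k\arcsin\sigma)\le k\sigma .
$$

Thus $\|\widetilde K-K\|_F\le\|K\|_F/6$, which implies (3). For even $k$, use $k-1$ stages and delay the readout by one step. The gain is then $\sqrt d/(k-1)\le2\sqrt d/k$. $\blacksquare$

### D. Proof of Theorem 3

The lower bound follows from (4) and (5), using $d\ge N/2$ and $\lceil\ln q\rceil\le2\ln q$. For the upper bound, we decompose $K$ into small tiles and let the wiring contain a net of all contractions on each tile. Set

$$
s=\lfloor\sqrt{\ln q}/2\rfloor,\qquad n=\lceil N/s\rceil,\qquad m=N^3 .
$$

Then $1\le s\le N$ and $s\ge\sqrt{\ln q}/4$.

*Step 1: random tilings.* Pad the index set to $ns$ elements, padding matrices with zeros, and divide it into $s$ groups of size $n$. A random *transversal* $I$ takes one element from each group, uniformly and independently. Let $A_I$ be the restriction of a matrix $A$ to the rows in $I$. We have the following sampling estimate, of the type proved in [17]:

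$$
\mathbb E\|A_I\|_{\infty\to1}\le\frac1n\|A\|_{\infty\to1}+\frac2{\sqrt n}\sum_j|Ae_j|. \tag{12}
$$

To prove it, let $a_1,\dots,a_s$ be the sampled rows. Then $\|A_I\|_{\infty\to1}=\max_x\sum_r|a_r^\top x|$, over sign vectors $x$. For each $x$, the sum has mean at most $\|A\|_{\infty\to1}/n$. By symmetrization and the contraction principle [20, Ch. 11], the expected maximum of the centered sums is at most

$$
2\,\mathbb E\max_x\sum_r\varepsilon_r|a_r^\top x|\le2\,\mathbb E\max_x\sum_r\varepsilon_ra_r^\top x=2\sum_j\mathbb E\Big|\sum_r\varepsilon_r(a_r)_j\Big|,
$$

where the $\varepsilon_r$ are independent signs. The $j$th inner sum has second moment $|Ae_j|^2/n$, which proves (12).

Independent random cyclic shifts of the groups partition the indices into $n$ transversals. Do this independently for rows and columns, and discard the padding. The result is a tiling of the $N\times N$ entries into at most $n^2$ tiles $T$, each of size at most $s\times s$. On $\mathbb R^{N\times N}$, define the norms

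$$
\Phi(A)=\sum_T\|A_T\|_{\infty\to1},\qquad\Psi(A)=\max\Big\{\|A\|_{\infty\to1},\ \sum_j|Ae_j|,\ \sum_i|A^\top e_i|\Big\}.
$$

Applying (12) to the rows and then to the columns gives $\mathbb E\|A_T\|_{\infty\to1}\le(n^{-2}+4n^{-3/2})\Psi(A)$. Hence $\mathbb E\Phi(A)\le5\sqrt n\,\Psi(A)$.

*Step 2: tilings that work for all matrices.* We always have $\Phi(A)\le\sum_{i,j}|A_{ij}|\le\sqrt N\,\Psi(A)$. The unit ball of $\Psi$ has a $1/2$-net with at most $5^{N^2}$ elements. Let $\bar\Phi$ be the average of $\Phi$ over $m$ independent tilings.

By Hoeffding's inequality, $\bar\Phi$ exceeds $5\sqrt n+1$ at a given net element with probability at most $e^{-2N^2}$. Since $5<e^2$, some choice of tilings has $\bar\Phi\le6\sqrt n$ on the whole net. Fix this choice. As $\bar\Phi$ is a norm,

$$
\bar\Phi(A)\le12\sqrt n\,\Psi(A)\qquad\text{for all }A. \tag{13}
$$

From now on, $T$ ranges over the tiles of all $m$ tilings, so that $K=\sum_TK_T/m$.

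*Step 3: distributing the gain.* Fix a task $K$. Consider nonnegative vectors $p_T$ and $p'_T$, supported on the rows and columns of $T$ respectively, such that

$$
K_T/m=\operatorname{diag}(p_T)^{1/2}B_T\operatorname{diag}(p'_T)^{1/2},\qquad\|B_T\|\le1. \tag{14}
$$

Such a $B_T$ exists exactly when

$$
\begin{bmatrix}\operatorname{diag}(p_T)&K_T/m\\K_T^\top/m&\operatorname{diag}(p_T')\end{bmatrix}\succeq0 .
$$

Thus the attainable vectors $\sum_T(p_T,p_T')$ form a convex set $\mathcal C\subseteq\mathbb R_+^{2N}$. We claim that some element of $\mathcal C$ has all coordinates at most $25\sqrt n$.

Otherwise, separation gives a probability vector whose inner product with every element of $\mathcal C$ is at least $25\sqrt n$. Mix it with the uniform vector, giving the latter weight $1/50$. This yields a strictly positive probability vector $(\mu,\nu)$ for which all these inner products exceed $24\sqrt n$.

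Put $A=\operatorname{diag}(\mu)^{1/2}K\operatorname{diag}(\nu)^{1/2}$. Since $\|K\|\le1$, Cauchy–Schwarz gives

$$
\Psi(A)\le\Big(\sum_i\mu_i\sum_j\nu_j\Big)^{1/2}\le\tfrac12 .
$$

Factor each $A_T$ as in (6), and set $p_{T,i}=D_{ii}^2/(m\mu_i)$ and $p'_{T,j}=D_{jj}'^2/(m\nu_j)$. These vectors satisfy (14). By (13), the resulting element of $\mathcal C$ has inner product at most $4\bar\Phi(A)\le24\sqrt n$ with $(\mu,\nu)$. This contradiction proves the claim. Fix a factorization (14) with the claimed bound.

*Step 4: the network.* For each tile, fix a $1/2$-net $\mathcal B_T$ in the set of contractions of its size, with $|\mathcal B_T|\le5^{s^2}$. Approximating the successive remainders gives

$$
B_T=\sum_{B\in\mathcal B_T}\lambda_{T,B}B,\qquad\lambda_{T,B}\ge0,\qquad\sum_B\lambda_{T,B}\le2 .
$$

For every pair $(T,B)$, create one output at each column node of $T$ and one input at each row node, and join them by $B$. This wiring is a direct sum of contractions and does not depend on $K$.

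Put $\gamma_R=50\sqrt n$. Node $j$ writes $(\lambda_{T,B}p'_{T,j}/\gamma_R)^{1/2}\widehat w^{[j]}$ on its output $(T,B)$. Node $i$ reads out the sum of its inputs $(T,B)$ with weights $(\lambda_{T,B}p_{T,i}/\gamma_R)^{1/2}$. By Step 3, both coefficient vectors have norm at most one, so this is a unit network. By (14), it realizes $u_t=K\widehat w_{t-1}$.

The number of channels is at most

$$
N+mn^2s\,5^{s^2}\le3N^5\,5^{s^2}\le q,
$$

because $3N^5\le N^6\le\sqrt q$ and $5^{s^2}\le\sqrt q$. Finally,

$$
\gamma_R\le50\sqrt{2N/s}\le142\sqrt N/(\ln q)^{1/4}.\qquad\blacksquare
$$

## References

[1] D. Saccani, L. Massai, L. Furieri, and G. Ferrari-Trecate, "Optimal distributed control with stability guarantees by training a network of neural closed-loop maps," arXiv:2404.02820, 2024.

[2] L. Furieri, C. L. Galimberti, and G. Ferrari-Trecate, "Learning to boost the performance of stable nonlinear systems," arXiv:2405.00871, 2024.

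[3] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, 2023.

[4] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

[5] L. Massai, D. Saccani, L. Furieri, and G. Ferrari-Trecate, "Unconstrained learning of networked nonlinear systems via free parametrization of stable interconnected operators," arXiv:2311.13967, 2023.

[6] D. Saccani, L. Massai, and G. Ferrari-Trecate, "Distributed performance boosting through neural control for plug-and-play networks," arXiv:2610.23292, 2026.

[7] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[8] K. R. Davidson and A. P. Donsig, "Norms of Schur multipliers," *Illinois J. Math.*, 2007.

[9] A. Lombardi, F. Ma, and J. Wright, "A one-query lower bound for unitary synthesis and breaking quantum cryptography," in *Proc. STOC*, 2024.

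[10] M. Junge, A. M. Kubicki, C. Palazuelos, and D. Pérez-García, "Geometry of Banach spaces: A new route towards position based cryptography," *Commun. Math. Phys.*, 2022.

[11] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, 2000.

[12] R. Latała, "On the spectral norm of Rademacher matrices," preprint, 2024.

[13] "Two-sided estimates for the spectral norm of matrices with independent entries," arXiv:2612.28522, 2026.

[14] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," in *Proc. CRYPTO*, 2019.

[15] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," in *Proc. FOCS*, 2004.

[16] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond," in *Proc. STOC*, 2019.

[17] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, 2007.

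[18] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *Proc. SODA*, 2009.

[19] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, 1980.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
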